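# The Data Cost of the Prediction Horizon in Kernel-based Predictive Control: Matching Bounds over All Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guarantees for kernel-based data-driven predictive control require a multi-step predictor that is uniformly accurate over a long horizon. We determine how much data this takes when the kernel may be chosen freely. Consider input-output plants with $m$ inputs, $s$ bounded derivatives, and sensitivity of order at most $\lambda^k$ to the initial condition after $k$ steps. Let $N^*$ be the least number of noise-free data columns, at prescribed centers, with which some kernel ridge predictor attains a small worst-case error $\epsilon$ over $L$ steps. We prove that, up to an explicit remainder,
$$\log N^*=m\sum_{k=0}^{L-1}\log_+\big(\lambda^k\epsilon^{-1/s}\big).$$
Thus $\log N^*\sim\frac m2L^2\log\lambda$ for $\lambda>1$ and fixed $\epsilon$. For $\lambda<1$ and long horizons, $N^*$ is still superpolynomial in $1/\epsilon$, although an iterated one-step kernel model needs only polynomially many samples. The lower bound holds already for first-order plants, and tuning the kernel with $P$ bits weakens it only through a term proportional to $\log P$. For plant-dependent centers, it applies to the number of columns divided by the normalized regularization parameter. Finally, the usual hypothesis that the multi-step map lies in the reproducing kernel Hilbert space of a given continuous kernel can hold for a nonmeager set of $C^s$ plants exactly when the regressor dimension is below $2s$. The lower bounds concern prediction and finite-horizon planning. They do not assert closed-loop instability.

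## I. Introduction

A predictive controller has to know how the plant responds to each input sequence that it considers. For controllable linear time-invariant systems, the fundamental lemma [1] provides this knowledge through a Hankel matrix whose number of columns grows linearly with the horizon $L$. Data-driven predictive control [2], [3] is built on this fact, and long horizons are cheap in that setting.

For nonlinear systems, a common substitute is kernel regression from the recent past and the planned inputs to the future outputs [4]–[6]. Liu, Li, Wang, and Xie [7] recently established practical stability of such a data-driven kernel-based predictive control (DDKPC) scheme without terminal ingredients. Besides stabilizability and detectability, they assume that the multi-step map lies in a known reproducing kernel Hilbert space (RKHS), that the horizon is long, and that the prediction error is uniformly small.

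The amount of data behind these hypotheses has remained open. Radial kernels suffer from the growing dimension of the regressor, but this does not settle the matter. The multi-step map is generated by one function of a fixed number of variables, so a kernel adapted to this structure might keep the cost polynomial. We show that no kernel does, and we identify the optimal exponent.

The paper makes three contributions:

- **c1)** A lower bound is proved for all kernels, including tuned ones. It bounds the number of columns when the centers are prescribed, and a conditioning-weighted count for arbitrary experiments. It extends to predictors that are only required to plan near-optimally for all references.
- **c2)** An explicit kernel with prescribed centers is constructed that matches the lower bound up to an explicit remainder, for every integer smoothness $s\ge1$ and every growth rate $\lambda>0$.
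- **c3)** The RKHS hypothesis is characterized for $C^s$ plants. If the regressor dimension is below $2s$, one kernel serves all of them. Otherwise every continuous kernel fails for a generic plant.

The closest earlier works fall into four groups.

- *Compared with [7], [8].* These papers derive stability from bounds on the error of a multi-step and a one-step model, respectively. We determine the cost of the multi-step bound and separate it from the cost of the one-step bound.
- *Compared with [9]–[11].* The statistical analyses [9], [10] of multi-step and direct methods concern linear systems. In [11], an exact differentiable encoding of nonlinear trajectories is shown to need a latent dimension at least linear in the horizon. Predictors that are linear in their features need far more.
- *Compared with [12]–[14].* Lower bounds for fixed bases and kernels through orthogonal families are classical [12], [13], and we use the same Bessel argument. The new step is to generate an optimally large family from time-invariant first-order plants. The scale $\log^2(1/\epsilon)$ appears in [14] for the much larger class of all Lipschitz systems with exponentially fading memory.
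- *Compared with [15].* Smoothness of half the dimension is the known threshold for placing a full smoothness class inside an RKHS with bounded kernel. We show that the same threshold governs multi-step maps, although they form a very thin subset of such a class.

*Notation.* $\|\cdot\|$ is the maximum norm or the norm it induces on multilinear maps, and $\|\cdot\|_2$ is the Euclidean norm. The $i$-th entry of $x$ is $x_{[i]}$, and $e_1$ is the first unit vector. Logarithms are natural, $\log_+x=\max\{0,\log x\}$, and $\lambda_+=\max\{1,\lambda\}$. For a $C^s$ map $\beta$ on a Euclidean space, $[\beta]:=\max_{1\le i\le s}\sup\|D^i\beta\|$. In Sections III and IV, the positive constants $c,C,\epsilon_0$ depend only on $m,p,\eta,s,\lambda,M$. The values of $c$ and $C$ may change between occurrences.

## II. Preliminaries and Problem Formulation

### A. Kernels and two classical inequalities

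A *kernel* is a continuous, symmetric, positive semidefinite function $K$ on a compact set. Let $\mathcal H$ be its RKHS and $\bar k:=\max_\zeta K(\zeta,\zeta)$. Every orthonormal basis $(\phi_i)$ of $\mathcal H$ satisfies
$$\sum_i\phi_i(\zeta)^2=K(\zeta,\zeta)\le\bar k.\tag{1}$$

By polarization, the norm of $D^i\beta$ is at most a constant times the largest $i$-th directional derivative. We use this without comment, together with the following two results.

**Fact 1** (Landau–Kolmogorov inequality, applied on lines [16]). *If $\beta\in C^s(\mathbb R^n)$ satisfies $|\beta|\le A\Lambda^s$ and $\|D^s\beta\|\le A$, then $\|D^i\beta\|\le C_sA\Lambda^{s-i}$ for $1\le i\le s$.*

**Fact 2** (Hörmander; see [17, Ch. IX, §1.1]). *Let $\varrho\in C_c^\infty(\mathbb R^d\times\mathbb R^d)$. Let $\varphi$ be real and smooth near the support of $\varrho$, with $\det\partial_\zeta\partial_\theta\varphi\ne0$ on that support. Then the operator*
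$$T_\omega g(\theta)=\int e^{-\mathrm i\omega\varphi(\zeta,\theta)}\varrho(\zeta,\theta)g(\zeta)\,d\zeta$$
*has norm $O(\omega^{-d/2})$ on $L^2(\mathbb R^d)$ as $\omega\to\infty$.*

### B. Problem formulation

As in [7], the plant has input $u_t\in\mathcal U:=[-1,1]^m$, output $y_t\in\mathbb R^p$, and lag $\eta$:
$$y_t=b(\xi_t),\qquad \xi_t=\mathrm{col}(u_{t-\eta},\dots,u_{t-1},y_{t-\eta},\dots,y_{t-1})\in\mathbb R^n,\tag{2}$$
where $n=(m+p)\eta$. Thus $\xi_{t+1}=f(\xi_t,u_t)$, where $f$ shifts the window and appends $u_t$ and $b(\xi_t)$. We identify the plant with $b$.

**Definition 1.** Fix an integer $s\ge1$, a rate $\lambda>0$, and $M\ge(\lambda+2)\max\{1,\lambda^{-\eta}\}$. The class $\Sigma$ consists of all $b\in C^s(\mathbb R^n,\mathbb R^p)$ such that $b(0)=0$, $[b]\le M$, and
$$\|\partial\xi_k/\partial\xi_0\|\le M\lambda^k\tag{3}$$
for all $k\ge0$, all $\xi_0\in\mathbb R^n$, and all inputs in $\mathcal U$.

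Let $\Xi$ be either $\{0\}$ or $[-1,1]^n$. All results hold for both choices. The regressor is
$$\zeta=(\xi_0,u_0,\dots,u_{L-1})\in\Omega:=\Xi\times\mathcal U^L,$$
and the task is to predict $y_0(\zeta),\dots,y_L(\zeta)$. This is horizon $L+1$ in the indexing of [7], with the final input omitted because it affects no predicted output. The regressors that start from rest form the set $\Omega_0:=\{0\}\times\mathcal U^L$.

By (3), $\|\partial\xi_k/\partial u_t\|\le M\lambda^{k-1-t}$ for $t<k$. Hence, on $\Omega$ and for $k\le L$,
$$\|\xi_k\|,\ \|y_k\|\le\bar y:=M^2\sum_{i=0}^L\lambda^i.\tag{4}$$

A predictor is *$\epsilon$-accurate* if $\|\hat y_k-y_k\|\le\epsilon$ on $\Omega$ for all $k\le L$. Throughout, $L\ge2$ and $0<\epsilon\le e^{-2}$. Define
$$\Phi(L,\epsilon):=m\sum_{k=0}^{L-1}\log_+\big(\lambda^k\epsilon^{-1/s}\big).$$
The effective horizon $\ell$ and the remainder $\mathcal R$ are
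$$\begin{aligned}\lambda\ge1:&\quad \ell:=L,&&\mathcal R:=\log(1/\epsilon)+\ell\log L,\\ \lambda<1:&\quad \ell:=\min\{L,\log(L/\epsilon)\},&&\mathcal R:=\log(1/\epsilon)+\ell\log L+\ell^{3/2}\log\ell.\end{aligned}$$
In both cases $\ell\ge2$ and $\log\bar y=O(\ell)$.

### C. Kernel-based multi-step predictors

Given centers $\zeta_1,\dots,\zeta_N$, let the columns of $Y_F$ hold the recorded output sequences. The predictor of [5], [7] is
$$\hat y(\zeta)=Y_F(\bar{\mathbf K}+\gamma I)^{-1}\mathbf k(\zeta),\tag{5}$$
where $\bar{\mathbf K}=(K(\zeta_i,\zeta_j))_{i,j}$, $\mathbf k(\zeta)=(K(\zeta_i,\zeta))_i$, and $\gamma>0$. Suppose that the entries of $Y_F$ lie in $[-\bar y,\bar y]$. Since $x/(x+\gamma)^2\le1/(4\gamma)$, each scalar component $\hat q$ of (5) satisfies
$$\|\hat q\|_{\mathcal H}^2\le N\bar y^2/(4\gamma).\tag{6}$$

**Definition 2.** $N^*(L,\epsilon)$ is the least $N$ for which some kernel, some $\gamma>0$, and some $N$ centers in $\Omega$ make (5), with exact data, $\epsilon$-accurate for every plant in $\Sigma$.

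The lower bound covers a wider family of methods.

**Definition 3.** A *scheme with $P\ge1$ tuning bits* fixes a list of at most $2^P$ candidates. It assigns to each plant one candidate and a predictor, and this assignment may use full knowledge of the plant. There are two types.

- *Fixed features.* A candidate is a linear subspace of $C(\Omega_0)$, and it must contain the restriction of each component of the predictor. The *size* $S$ is the largest dimension of a candidate.
- *Free centers.* A candidate is a kernel on a compact set containing $\Omega$. The predictor is (5), with arbitrary plant-dependent centers, $\gamma>0$, and $Y_F$ with entries in $[-\bar y,\bar y]$. The *size* $S$ is the supremum of $N\bar k/\gamma$ over the plants.

**Remark 1.** The first type includes (5) with prescribed centers and any $\gamma$, as well as Volterra and other basis-function predictors. It also includes Hankel data from one open-loop experiment whenever $K$ is the product of a kernel in $\xi_0$ and a kernel in the planned inputs, as the isotropic Gaussian kernel is. In these kernel cases $S\le N$. The second type includes closed-loop experiments, online dictionaries, and noisy records. Note that $1+N\bar k/\gamma$ is the usual bound on the condition number of $\bar{\mathbf K}+\gamma I$.

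## III. Data Complexity of Kernel-based Multi-step Prediction

### A. A lower bound for all kernels

We first build plants whose responses contain a large orthonormal system. Different time steps use different regions of the input set, which lets a time-invariant plant give each step its own frequency. Below, $L^2$ is the complex space for the uniform probability measure on $[-1,1]^{mr}$.

**Lemma 1.** *Let $\epsilon\le\epsilon_0$ and let $P\ge1$ be an integer. There exist an integer $r\in[1,L-1]$, a finite set $\mathcal V$, first-order $C^\infty$ plants $b_{\boldsymbol\nu}\in\Sigma$ indexed by $\boldsymbol\nu=(\nu^1,\dots,\nu^P)\in\mathcal V^P$, and linear maps $T_1,\dots,T_P:C(\Omega_0)\to L^2$ such that:*

*i) $\log|\mathcal V|\ge\Phi(L,\epsilon)-C(\log(1/\epsilon)+\ell\log(\ell P))$;*

*ii) each value $T_jg(v)$ is a linear combination of values of $g$, and the moduli of its coefficients sum to at most $1/(2\epsilon)$;*

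*iii) for the plant $b_{\boldsymbol\nu}$, the output $q=y_{r+1,[1]}$ satisfies $T_jq=\psi_{j,\nu^j}$, where $(\psi_{j,\nu})_{\nu\in\mathcal V}$ is orthonormal for each $j$.*

*Proof. Step I (the plants).* Put $r=L-1$ if $\lambda\ge1$, and
$$r=\min\Big\{L-1,\Big\lceil\frac{\log(1/\epsilon)}{s\log(1/\lambda)}\Big\rceil\Big\}$$
otherwise. Then $r\le C\ell$. Set
$$a=\frac{\lambda r}{r+1},\qquad\rho=\frac1{16rP},\qquad\bar\theta=c\rho^s,\qquad\omega=\frac{c\,\epsilon^{-1/s}}{r+1}.$$
Divide $[1/4,1/2]$ into $rP$ intervals of length $4\rho$. Label their midpoints $z_{t,j}$, where $0\le t<r$ and $1\le j\le P$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. For $v\in\mathbb R^m$, let $X(v)=v\prod_i\chi(v_{[i]})$. Given $\theta_{t,j}\in\mathbb R^m$ with $\|\theta_{t,j}\|\le\bar\theta$, define $F(x,u)=ax+u_{[1]}+\Delta(x,u)$, where
$$\begin{aligned}\Delta(x,u)={}&\sum_{t,j}\theta_{t,j}^\top X\Big(\frac{u-z_{t,j}e_1}{\rho}\Big)\\&+8\epsilon\,\chi(32u_{[1]}+12)\cos\omega x+8\epsilon\,\chi(32u_{[1]}+4)\sin\omega x.\end{aligned}$$
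The plant is $y_{t+1}=F(y_{t,[1]},u_t)e_1$.

The terms of $\Delta$ have disjoint supports in $u_{[1]}$ and vanish near $u=0$. Their derivatives of order at most $s$ are bounded by $C\bar\theta\rho^{-s}$ or by $C\epsilon\max\{1,\omega\}^s$. Also $|\partial_x\Delta|\le8\epsilon\omega$. For small $c$ and $\epsilon_0$, we therefore have $[\Delta]\le1/2$ and $|\partial_x\Delta|\le\lambda/(r+1)$. Hence
$$|\partial_xF|\le\lambda,\qquad\|D_uF\|\le2,\qquad\partial F/\partial u_{[1]}\ge1/2.\tag{7}$$
It follows that $[b]\le\lambda+2$ and $\|\partial y_t/\partial\xi_0\|\le(\lambda+2)\lambda^t$. Since $\xi_k$ contains only signals from times $k-\eta,\dots,k-1$, the bound (3) holds. The plant thus belongs to $\Sigma$.

*Step II (the frequencies).* Let $n_t=\lfloor\bar\theta\omega a^{r-1-t}/\pi\rfloor$ and $\mathcal V=\prod_{t<r}\{0,\dots,n_t\}^m$. Define $b_{\boldsymbol\nu}$ by
$$\theta_{t,j}=\frac{\pi\nu^j_t}{\omega a^{r-1-t}}.$$
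For $k=r-1-t$ we have $a^k\ge\lambda^k/e$, and so
$$\log(n_t+1)\ge\log_+(\lambda^k\epsilon^{-1/s})-C\log(2rP).$$
The terms of $\Phi$ with $k\ge r$ either vanish or reduce to the single term $k=L-1$, which is at most $C(\log(1/\epsilon)+\ell)$. Summing over $t$ proves i).

*Step III (the test inputs).* Fix $j$. For $v=(v_0,\dots,v_{r-1})\in[-1,1]^{mr}$ and $i\in\{0,\dots,4\}$, start from rest and apply
$$u_t=z_{t,j}e_1+\rho v_t\ \ (t<r),\qquad u_r=-\tfrac i8e_1,\qquad u_t=0\ \ (t>r).\tag{8}$$
Write $g_i(v)$ for the value of $g$ at this regressor, and set
$$T_jg=\frac{(2g_3-g_2-g_4)+\mathrm i\,(2g_1-g_0-g_2)}{16\epsilon}.$$
Property ii) is immediate.

Let $x_t=y_{t,[1]}$. Under (8), $x_0=0$ and, for $t<r$,
$$x_{t+1}=ax_t+z_{t,j}+\rho v_{t,[1]}+\theta_{t,j}^\top v_t.$$
Hence $\omega x_r=\varphi_j(v)+\pi(\nu^j)^\top v$, where the real function $\varphi_j$ does not depend on $\boldsymbol\nu$. The second differences in $T_j$ remove the affine part of $x_{r+1}=F(x_r,u_r)$ and leave
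$$T_jq=e^{\mathrm i\omega x_r}=e^{\mathrm i\varphi_j(v)}e^{\mathrm i\pi(\nu^j)^\top v}.$$
These functions are orthonormal, which proves iii). ∎

**Theorem 1** (Lower bound). *Let $\epsilon\le\epsilon_0$. Suppose that a scheme of either type with $P$ tuning bits is $\epsilon$-accurate for the plants of Lemma 1, even if only on $\Omega_0$. Then its size satisfies*
$$\log S\ge\Phi(L,\epsilon)-C\big(\log(1/\epsilon)+\ell\log(\ell P)\big).\tag{9}$$

*Proof.* We bound the number of frequencies that one candidate can represent, and then count the plants.

*Step I.* Fix a candidate and an index $j$. Let $\mathcal V'\subset\mathcal V$ collect the values of $\nu^j$ among the plants assigned to this candidate. For each $\nu\in\mathcal V'$, choose one such plant and let $\hat q_\nu$ be its prediction of $y_{r+1,[1]}$. By ii) and iii),
$$\|T_j\hat q_\nu-\psi_{j,\nu}\|_{L^2}\le1/2.\tag{10}$$

For fixed features, all $T_j\hat q_\nu$ lie in one complex subspace of dimension at most $S$. By (10), the projection of each $\psi_{j,\nu}$ onto this subspace has squared norm at least $3/4$. By Bessel's inequality, these squared norms sum to at most $S$. Thus $|\mathcal V'|\le4S/3$.

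For free centers, (6) gives $\|\hat q_\nu\|^2_{\mathcal H}\le S\bar y^2/(4\bar k)$. Expanding $\hat q_\nu$ in the basis $(\phi_i)$ and using (10),
$$\frac14\le|\langle T_j\hat q_\nu,\psi_{j,\nu}\rangle|^2\le\frac{S\bar y^2}{4\bar k}\sum_i|\langle T_j\phi_i,\psi_{j,\nu}\rangle|^2.$$
By (1), ii), and the triangle inequality for square-summable sequences, $\sum_i|T_j\phi_i(v)|^2\le\bar k/(4\epsilon^2)$. Summing over $\nu\in\mathcal V'$ and applying Bessel's inequality gives $|\mathcal V'|\le S\bar y^2/(4\epsilon^2)$.

*Step II.* In both cases $|\mathcal V'|\le S\bar y^2/\epsilon^2$. This holds for every $j$, so one candidate serves at most $(S\bar y^2/\epsilon^2)^P$ plants. Therefore
$$|\mathcal V|^P\le2^P(S\bar y^2/\epsilon^2)^P.$$
Taking $P$-th roots and using i) and $\log\bar y\le C\ell$ proves (9). ∎

**Remark 2** (Error certificates). Suppose that the outputs of the plants in Lemma 1, with $P=1$, have $\mathcal H$-norm at most $\Gamma$. Suppose also that some $N$ centers satisfy the standard a priori certificate
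$$\Gamma\big(K(\zeta,\zeta)-\mathbf k(\zeta)^\top(\bar{\mathbf K}+\gamma I)^{-1}\mathbf k(\zeta)\big)^{1/2}\le\epsilon\quad\text{on }\Omega.$$
The left side bounds the regression error of every function of norm at most $\Gamma$ sampled at these centers [7, Lemma 1]. The centers therefore define a fixed-feature scheme. Hence $N$ itself obeys (9), for any $\gamma$ and however the centers were obtained.

**Remark 3** (Why $\gamma$ enters the size). Free centers can encode the target. Take finitely many continuous functions $g_l$ that are nowhere locally constant, and small disjoint closed balls $B_l$. Alter each $g_l$ by at most $\epsilon$ to a function $\tilde g_l$ that is unchanged on $B_l$ and constant on each other ball. Let $K=\sum_l\tilde g_l\otimes\tilde g_l$, and choose two points of $B_l$ at which $g_l$ differs. The difference of the two kernel sections is a nonzero multiple of $\tilde g_l$. Thus (5) with these two centers tends to $\tilde g_l$ as $\gamma\to0$.

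### B. A kernel that attains the bound

A *sampling rule* is a map $\mathcal Ag=\sum_i\alpha_i\,g(\zeta_i)$ with finitely many distinct nodes $\zeta_i$ and continuous weight functions $\alpha_i$. Its norm is $\|\mathcal A\|=\sup\sum_i|\alpha_i|$. Since (5) applies the same weights to every row of $Y_F$, one rule must serve all output times.

**Lemma 2.** *For $\tau\in(0,1]^d$, there is a rule $Q_\tau$ on $[-1,1]^d$ with at most $\prod_i(5s/\tau_i)$ nodes and $\|Q_\tau\|\le Cd^s$ that has the following property. If the $s$-th derivative of $g$ is bounded by $A$ along every direction $\dot w$ with $|\dot w_{[i]}|\le\tau_i$, then $|g-Q_\tau g|\le Cd^sA$.*

*Proof.* Use the grid with spacings $\delta_i=1/\lceil s/\tau_i\rceil$. At a node $z$, let $\sigma_i=-1$ if $z_{[i]}>0$ and $\sigma_i=1$ otherwise. Form the Newton polynomial
$$\sum_{|\mathbf j|<s}\ \prod_i\binom{\sigma_i(w_{[i]}-z_{[i]})/\delta_i}{j_i}\,\triangle^{\mathbf j}g(z),$$
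where $\triangle^{\mathbf j}$ is the mixed forward difference with steps $\sigma_i\delta_i$. It uses only grid nodes and reproduces polynomials of total degree below $s$. Blend these polynomials with the multilinear hat functions of the grid.

On the support of a hat function, the binomial factors have modulus at most one. There are at most $(d+1)^{s-1}$ multi-indices, which gives the norm bound. The nodes used at $w$ lie within $\tau_i$ of $w$ in coordinate $i$. Subtracting the Taylor polynomial of $g$ at $w$ now gives the error bound. ∎

**Lemma 3.** *Let $b\in\Sigma$, let $\beta\in C^s(\mathbb R^n)$ have $[\beta]<\infty$, and let the inputs lie in $\mathcal U$.*

*a) Along any direction with $\|\dot\xi_0\|\le1$ and $\|\dot u_t\|\le\lambda_+^t$, the $s$-th derivative of $\beta(\xi_k)$ is bounded by $C(k+1)^{2s}\lambda_+^{sk}[\beta]$.*

*b) If $\lambda<1$ and the inputs are fixed, then $g:\xi_0\mapsto\beta(\xi_k)$ satisfies $[g]\le C\sum_{i=1}^s\lambda^{ik}\sup\|D^i\beta\|$.*

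*Proof.* Let $\xi_k^{(j)}$ denote the $j$-th directional derivative. In case b), take $\|\dot\xi_0\|\le1$ and $\dot u_t=0$. We claim that, for $1\le j\le s$,
$$\text{a)}\ \ \|\xi_k^{(j)}\|\le C(k+1)^{2j-1}\lambda_+^{jk},\qquad\text{b)}\ \ \|\xi_k^{(j)}\|\le C\lambda^k.$$
For $j=1$ this follows from (3). For $j\ge2$, the chain rule gives
$$\xi^{(j)}_{t+1}=D_\xi f\,\xi^{(j)}_t+R_t,\qquad\xi_0^{(j)}=0.$$
Here $R_t$ is a sum of boundedly many terms $D^ib[\xi_t^{(j_1)},\dots,\xi_t^{(j_i)}]$ with $i\ge2$ and $j_1+\dots+j_i=j$. By induction on $j$, $\|R_t\|\le C(t+1)^{2j-2}\lambda_+^{jt}$ in case a), and $\|R_t\|\le C\lambda^{2t}$ in case b). The claim follows from $\|\xi_k^{(j)}\|\le\sum_{t<k}M\lambda^{k-1-t}\|R_t\|$. Applying the chain rule to $\beta(\xi_k)$ completes the proof. ∎

For $\lambda\ge1$, these lemmas suffice. For $\lambda<1$, the bound (9) suggests the mesh $\epsilon^{1/s}\lambda^{-k}$ for the input at lag $k$. When $s>1$, this mesh does not resolve that input's own nonlinearity to accuracy $\epsilon$. We instead let the mesh depend on how many later inputs have already been resolved finely. The decomposition is of Smolyak type [18], and its analysis uses a two-norm estimate in the spirit of Lasota and Yorke [19].

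**Lemma 4.** *Let $\lambda<1$, let $W\ge1$ be an integer, and let $0<\delta\le1/2$. There is a rule $\mathcal A$ on $\Xi\times\mathcal U^W$ with $N$ nodes such that*
$$\log N\le\Phi(W,\delta)+C\big(\log(1/\delta)+W^{3/2}\log2W\big),\qquad\log\|\mathcal A\|\le C\sqrt W\log2W,$$
*and $|g-\mathcal Ag|\le\delta[\beta]$ whenever $g=\beta(\xi_k)$ with $b\in\Sigma$, $0\le k\le W$, and $[\beta]<\infty$.*

*Proof. Step I (construction).* Let $B=\lceil\sqrt W\rceil$ and $\Lambda=\lambda^B$. Divide the times $0,\dots,W-1$ into $J\le B$ consecutive blocks, numbered from the latest to the earliest. All blocks have length $B$, except that block 1 may be shorter. With a sufficiently large constant $C$, put
$$H=CB^{3s},\qquad h^s=\frac{\delta}{(2H)^{J+1}},\qquad\tau_i=\min\{\Lambda^2,h\Lambda^{1-i}\}.$$
Here a scalar subscript on $Q$ means the same mesh in every coordinate.

For $j=1,\dots,J$ in turn, split the identity on the inputs of block $j$ as
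$$I=\underbrace{Q_{\Lambda^2}}_{\text{coarse}}+\underbrace{(Q_{\tau_i}-Q_{\Lambda^2})}_{\text{detail}}+\underbrace{(I-Q_{\tau_i})}_{\text{remainder}},$$
where $i$ is the number of detail factors chosen in blocks $1,\dots,j-1$. A product is not expanded further once it contains a remainder. After block $J$, split the identity on $\xi_0$ as $Q_h+(I-Q_h)$, the second part again being a remainder. This last split is omitted if $\Xi=\{0\}$.

Let $\mathcal A$ be the sum of the $2^J$ products without a remainder. Then $\|\mathcal A\|\le(2H)^{J+1}$. Moreover, $I-\mathcal A$ is a sum of fewer than $2^{J+1}$ products, each ending in a remainder.

*Step II (error).* We may assume $[\beta]\le1$. Fix one product ending in a remainder, and a point of evaluation. Its factor in block $j$ then acts as a finitely supported signed measure $\mu_j$ of total variation at most $CB^s$.

Let $j_0$ be the block containing time $k-1$, with $j_0=J+1$ if $k=0$. The function $g$ does not depend on the blocks $j<j_0$. The product therefore vanishes unless their factors are all coarse, and those factors then act as the identity.

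For $j>j_0$, let $G_j(x,w)$ be the state at the end of block $j$, given the state $x$ at its start and the inputs $w$. Let $G_{j_0}(x,w)$ be the corresponding state at time $k$. Define
$$\beta_{j_0-1}=\beta,\qquad\beta_j(x)=\int\beta_{j-1}(G_j(x,w))\,d\mu_j(w),\qquad x\in\mathbb R^n.$$
Lemma 3b) gives $[\beta_j]\le H[\beta_{j-1}]$. A detail factor is a difference of two remainders with mesh at most $\Lambda^2$. Hence Lemmas 2 and 3a) give
$$\sup|\beta_j|\le\begin{cases}H\tau_i^s[\beta_{j-1}]&\text{for a remainder,}\\H\Lambda^{2s}[\beta_{j-1}]&\text{for a detail factor.}\end{cases}\tag{11}$$

Let $i_j$ count the detail factors in blocks $1,\dots,j$, with $i_j=0$ for $j<j_0$. We claim that
$$[\beta_j]\le A_j:=H^j\Lambda^{s\,i_{j-1}}.\tag{12}$$
This is true for $j=j_0-1$. It passes from $j$ to $j+1$ at once if $i_j=i_{j-1}$. Otherwise block $j$ carries a detail factor. Since $i_{j-1}\le i_{j-2}+1$, (11) yields
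$$\sup|\beta_j|\le H\Lambda^{2s}A_{j-1}\le\Lambda^sA_j.$$
Fact 1 then gives $\|D^l\beta_j\|\le C\Lambda^{s-l}A_j$ for $1\le l\le s$. The map $G_{j+1}$ spans exactly $B$ steps, so Lemma 3b) gives
$$[\beta_{j+1}]\le CB^s\sum_{l=1}^s\Lambda^l\Lambda^{s-l}A_j\le H\Lambda^sA_j=A_{j+1}.$$
This proves (12). Each detail block thus gains the factor $\Lambda^s$, rather than only $\Lambda$.

Suppose that the product ends in block $j$. Its value is $\beta_j$ at the true state at the start of that block. With $i=i_{j-1}$, (11) and (12) bound this value by
$$H^j\tau_i^s\Lambda^{s\,i_{j-2}}\le H^jh^s.$$
If the product ends with $I-Q_h$, Lemma 2 bounds it by $Ch^s[\beta_J]\le H^{J+1}h^s$. The total error is at most $(2H)^{J+1}h^s=\delta$.

*Step III (number of nodes).* Consider a product without a remainder. Rank the time steps in its detail blocks as $k=0,1,\dots$, starting from the latest. If a block has $i$ detail blocks of smaller index, its steps have ranks $k<(i+1)B$. Hence $\Lambda^{i-1}\le\lambda^k\Lambda^{-2}$, and
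$$\log(1/\tau_i)\le\log_+(\lambda^k/h)+CB.$$
Coarse meshes satisfy $\log(1/\Lambda^2)\le CB$. The ranks are distinct and smaller than $W$. Counting the nodes of all $2^J$ products by Lemma 2 therefore gives
$$\log N\le m\sum_{k<W}\log_+(\lambda^k/h)+CWB+n\log(C/h).$$
Since $\log(1/h)\le s^{-1}\log(1/\delta)+C\sqrt W\log2W$, the lemma follows. ∎

**Theorem 2** (Upper bound). *There exist a kernel on $\Omega$, $N$ centers in $\Omega$, and $\gamma>0$ such that (5), with exact data, is $\epsilon$-accurate for every plant in $\Sigma$, and*
$$\log N\le\log(N\bar k/\gamma)\le\Phi(L,\epsilon)+C\mathcal R.$$

*Proof.* Steps I and II construct a rule $\mathcal A$ with error at most $\epsilon/2$ on every component $q$ of $y_0,\dots,y_L$, and with
$$\log N\le\Phi(L,\epsilon)+C\mathcal R,\qquad\log\|\mathcal A\|\le C\mathcal R.\tag{13}$$
Step III realizes this rule by a kernel.

*Step I ($\lambda\ge1$).* Let $h=c\epsilon^{1/s}/L^3$. Apply Lemma 2 on $\Omega$, with mesh $h\lambda^{-L}$ for $\xi_0$ and $h\lambda^{t-L}$ for $u_t$. By Lemma 3a), the error is at most $CL^{3s}h^s\le\epsilon/2$. Moreover,
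$$\log N\le m\sum_{t<L}\log(C\lambda^{L-t}/h)+n\log(C\lambda^L/h),$$
which gives (13).

*Step II ($\lambda<1$).* Let $W=\lceil C_1\log(L/\epsilon)\rceil\ge2$ and $\delta=c\epsilon/L$, with a large constant $C_1$. If $W\ge L$, apply Lemma 4 with horizon $L$, which is then at most $C\ell$.

If $W<L$, assign position $-1$ to $\xi_0$ and position $t$ to $u_t$. Let $\Pi_{[a,a']}g$ be $g$ with all variables outside the positions $[a,a']$ set to zero. Define
$$\Pi=\sum_{a=-1}^{L-W}\Pi_{[a,a+W-1]}-\sum_{a=0}^{L-W}\Pi_{[a,a+W-2]},$$
which has at most $3L$ terms.

If $g$ depends only on one window $[a_0,a_0+W-1]$, then $\Pi g=g$. Indeed, the positive term with index $a<a_0$ cancels the negative term with index $a+1$, and the two terms with the same index $a>a_0$ cancel each other. By (3), every $q$ is within $C\lambda^W$ of such a function. Hence $|q-\Pi q|\le CL\lambda^W\le\epsilon/4$.

Because the origin is an equilibrium, each $\Pi_{[a,a']}q$ is either zero or of the form treated in Lemma 4, with time counted from the start of the window. The function $\beta$ is a component of $b$, composed with some number of zero-input steps. Lemma 3b) gives $[\beta]\le C$. Applying Lemma 4 to each term of $\Pi$ adds an error of at most $CL\delta\le\epsilon/4$. Since $W\le C\ell$ and $\Phi(W,\delta)\le\Phi(L,\epsilon)+CW\log L$, we obtain (13).

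*Step III (the kernel).* The functions $q$ share a Lipschitz constant. Choose continuous $\chi_i:\Omega\to[0,1]$ with $\chi_i(\zeta_i)=1$ and with disjoint supports on which $|q-q(\zeta_i)|\le\epsilon/2$ for every $q$. Set
$$\tilde\alpha_i=\chi_i+\Big(1-\sum_l\chi_l\Big)\alpha_i,\qquad K(\zeta,\zeta')=\sum_i\tilde\alpha_i(\zeta)\tilde\alpha_i(\zeta').$$
By convexity, the weights $\tilde\alpha_i$ still give error at most $\epsilon/2$. Also $\tilde\alpha_i(\zeta_l)$ equals one if $i=l$ and zero otherwise. Therefore $\bar{\mathbf K}=I$ and $\mathbf k=(\tilde\alpha_i)_i$, and (5) becomes
$$\hat q=\frac1{1+\gamma}\sum_i\tilde\alpha_i\,q(\zeta_i).$$
Its error is at most $\epsilon/2+\gamma\bar y$. Take $\gamma=\epsilon/(2\bar y)\le1$. Since $1\le\bar k\le\max\{1,\|\mathcal A\|\}^2$, we have $0\le\log(\bar k/\gamma)\le C\mathcal R$. ∎

### C. The resulting law

**Corollary 1.** *For $L\ge2$ and $\epsilon\le\epsilon_0$,*
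$$|\log N^*(L,\epsilon)-\Phi(L,\epsilon)|\le C\mathcal R.$$
*In particular, the following asymptotics hold.*

*i) If $\lambda>1$ and $L\to\infty$, then*
$$\log N^*\sim\frac m2L^2\log\lambda+\frac msL\log\frac1\epsilon.$$

*ii) If $\lambda=1$, $L\to\infty$, and $\log L=o(\log(1/\epsilon))$, then*
$$\log N^*\sim\frac msL\log\frac1\epsilon.$$

*iii) If $\lambda<1$, $\epsilon\to0$, $\lambda^{sL}\le\epsilon$, and $\log L=o(\log(1/\epsilon))$, then*
$$\log N^*\sim\frac{m\log^2(1/\epsilon)}{2s^2\log(1/\lambda)}.$$

*They also hold for the least size of a scheme of either type that is $\epsilon$-accurate on $\Sigma$ and has $P$ tuning bits, provided that $\log P=o(L+\log(1/\epsilon))$ in case i) and $\log P=o(\log(1/\epsilon))$ in cases ii) and iii).*

*Proof.* The predictor of Theorem 2 is a scheme of both types. Combine Theorems 1 and 2, and sum the arithmetic progression in $\Phi$. In each regime, $\mathcal R+\ell\log P=o(\Phi)$. ∎

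## IV. Discussions

Two questions arise. Could an inaccurate predictor still select good input sequences? And is the cost caused by the plants or by the form of the predictor?

### A. Near-optimal planning obeys the same lower bound

For a reference $u^{\rm ref}\in\mathcal U^L$, $y^{\rm ref}\in\mathbb R^{p(L+1)}$, consider the tracking cost from rest
$$\mathcal J(u)=\sum_{t=0}^{L-1}\|u_t-u_t^{\rm ref}\|_2^2+\sum_{k=0}^L\|y_k-y_k^{\rm ref}\|_2^2,\qquad u\in\mathcal U^L.$$
Let $\hat{\mathcal J}$ be the same cost with predicted outputs, and put $\kappa=1/(5+4\lambda^2)$.

**Proposition 1.** *Let $\epsilon\le\epsilon_0$, and consider a scheme with $P$ tuning bits. Suppose that, for every plant of Lemma 1 and every reference, some minimizer $\hat u$ of $\hat{\mathcal J}$ satisfies $\mathcal J(\hat u)\le\min\mathcal J+\kappa\epsilon^2$. Then (9) holds.*

*Proof.* The proof of Theorem 1 uses accuracy only for $y_{r+1,[1]}$ at the inputs (8). Suppose that the error at one such input $u$ has modulus $E>\epsilon$. Choose $u^{\rm ref}=u$, and let $y^{\rm ref}$ be the prediction for $u$. Then $u$ is the unique minimizer of $\hat{\mathcal J}$.

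By (7), changing $u_{r,[1]}$ by at most $2\kappa\epsilon$ moves the true $y_{r+1,[1]}$ toward its reference by $\kappa\epsilon$. If $r+1<L$, changing $u_{r+1,[1]}$ by at most $2\lambda\kappa\epsilon$ restores all later outputs. The new inputs lie in $\mathcal U$, because $|u_{t,[1]}|\le1/2$ in (8). The true cost falls by at least
$$2E\kappa\epsilon-(5+4\lambda^2)\kappa^2\epsilon^2>\kappa\epsilon^2,$$
a contradiction. ∎

A quadratically penalized output slack, as in [7], does not change this argument. The proposition does not cover an additional penalty on the kernel coefficients.

### B. Iterated one-step predictors

**Proposition 2.** *There is a kernel ridge estimator $\hat b$ of $b$, using exact data at no more than $(C\bar y(\bar y/\epsilon)^{1/s})^n$ prescribed centers in $[-\bar y-1,\bar y+1]^n$, whose iteration is $\epsilon$-accurate for every plant in $\Sigma$.*

*Proof.* Let $\delta=\epsilon/(2\bar y)$. Rescale Lemma 2 to this cube and apply Step III of Theorem 2. This gives $\|\hat b-b\|\le\delta$ on the cube with the stated number of centers. As long as the earlier predicted states lie in the cube, telescoping with (3) gives
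$$\|\hat\xi_k-\xi_k\|\le M\delta\sum_{i<k}\lambda^i\le\delta\bar y/M\le1.$$
By (4) and induction, the predicted states never leave the cube. The output error is at most $\delta+\delta\bar y\le\epsilon$. ∎

Together with Corollary 1, this gives the following comparison.

| Regime | Best multi-step kernel | Iterated one-step kernel |
|---|---|---|
| $\lambda>1$, fixed $\epsilon\le\epsilon_0$ | $\exp(\Theta(L^2))$ | $\exp(O(L))$ |
| $\lambda=1$, $\epsilon=L^{-A}$ with $A$ a large constant | $\exp(\Theta(L\log L))$ | polynomial in $L$ |
| $\lambda<1$, as in Corollary 1 iii) | $\exp(\Theta(\log^2(1/\epsilon)))$ | $O(\epsilon^{-n/s})$ |

The excess cost is therefore due to the form of the predictor. These results quantify the price of the accuracy assumed in [7]. They do not show that receding-horizon feedback must fail without that accuracy, since replanning can correct a poor plan.

## V. Existence of a Representing Kernel

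Theorem 2 does not assume that the true outputs belong to $\mathcal H$. We now examine that hypothesis, which is Assumption 2 of [7]. Let $\mathcal B$ be the Banach space of plants $b\in C^s(\mathbb R^n,\mathbb R^p)$ with $b(0)=0$ and finite norm $[b]$. Let $d=\dim\Omega$, so that $d=mL$ if $\Xi=\{0\}$ and $d=n+mL$ otherwise.

**Theorem 3** (Representation threshold).

*i) If $d<2s$, there is a kernel on $\Omega$ whose RKHS contains all components of $y_0,\dots,y_L$ for every $b\in\mathcal B$.*

*ii) If $d\ge2s$, then for every kernel on $\Omega$, the plants with $y_{L,[1]}\in\mathcal H$ form a meager subset of $\mathcal B$.*

*Proof.* If $d<2s$, the Sobolev space $W^{s,2}$ of the cube $\Omega$ embeds in a Hölder space. It is thus an RKHS with continuous kernel, and it contains $C^s(\Omega)$. This proves i).

For ii), write $q=y_{L,[1]}$. The set $\{b:\|q\|_{\mathcal H}\le\Gamma\}$ is closed, because convergence in $\mathcal B$ implies pointwise convergence of $q$ and closed balls of $\mathcal H$ are weakly compact. It suffices to show that this set has empty interior for every integer $\Gamma$. Suppose that it contains a nonempty open set $O$.

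*Step I (a nondegenerate family in $O$).* By local mollification, choose $b\in O$ that is smooth on an open ball containing all states reached from $\Omega$ within $L$ steps.

Choose $\zeta^*$ in the relative interior of $\Omega$ so that $u^*_{-1},u^*_0,\dots,u^*_{L-1}$ are distinct and nonzero. If $\Xi=\{0\}$, then $u^*_{-1}=0$ instead, and the index $t=0$ is omitted from all perturbations below. The resulting states $\xi^*_0,\dots,\xi^*_L$ are distinct. Take smooth cutoffs $\chi_t$ that equal one near $\xi_t^*$ and have small disjoint supports avoiding the origin.

Let $E_0=I$, and for $t\ge1$ let $E_t$ select the most recent input from a state. Then $\zeta$ consists of the blocks $\zeta_{(t)}=E_t\xi_t$.

Let $\kappa_t$ be the derivative of $q(\zeta^*)$ with respect to an additive disturbance on $y_{t,[1]}$. We may assume that all $\kappa_t$ are nonzero. To see this, let $\mathsf y(\xi)$ be the first entry of the most recent output in $\xi$, and add
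$$\sigma e_1\sum_{t=1}^L\chi_t(\xi)\,\mathsf y(\xi-\xi_t^*)$$
to $b$. The reference trajectory is unchanged, and $\kappa_t$ becomes a monic polynomial in $\sigma$ of degree $L-t$. A small $\sigma$ avoids all roots.

For $\theta=(\theta_t)\in\mathbb R^d$, define
$$b^\theta(\xi)=b(\xi)+e_1\sum_t\chi_t(\xi)\,\theta_t^\top E_t(\xi-\xi_t^*),$$
and let $q^\theta$ be the corresponding output. Near $\zeta^*$, the added terms act as the disturbances $\theta_t^\top(\zeta_{(t)}-\zeta^*_{(t)})$. Hence
$$\nabla_\zeta q^\theta(\zeta^*)=\nabla_\zeta q^0(\zeta^*)+(\kappa_t\theta_t)_t.$$
The mixed Hessian is therefore nonsingular at $\zeta^*$, and the gradient is nonzero for some arbitrarily small $\theta^*$.

Choose bounded neighborhoods $V$ of $\zeta^*$ and $\Theta$ of $\theta^*$ on which both properties persist. Shrink them so that $\chi_t(\xi_t)=1$ throughout, and so that $O$ contains a ball of fixed radius about each $b^\theta$ with $\theta\in\Theta$.

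*Step II (oscillating outputs).* For $\omega\ge1$ and a small fixed $\alpha>0$, the plants
$$b^\theta+\alpha\omega^{-s}e_1\chi_L\cos(\omega b^\theta_{[1]}),\qquad b^\theta+\alpha\omega^{-s}e_1\chi_L\sin(\omega b^\theta_{[1]})$$
lie in $O$. For $\zeta\in V$, they have the same states $\xi_0,\dots,\xi_L$ as $b^\theta$. Their outputs $q$ exceed $q^\theta$ by $\alpha\omega^{-s}\cos(\omega q^\theta)$ and $\alpha\omega^{-s}\sin(\omega q^\theta)$, respectively. Consequently, on $V$,
$$e^{\mathrm i\omega q^\theta}=\sum_ic_i\phi_i\quad\text{with}\quad\sum_i|c_i|^2\le8\Gamma^2\alpha^{-2}\omega^{2s},\tag{14}$$
where the $c_i$ depend on $\theta$ and $\omega$.

*Step III (contradiction).* Take a nonzero $\varrho\ge0$ in $C_c^\infty(V\times\Theta)$. Let $T_\omega$ be the operator of Fact 2 with phase $q^\theta(\zeta)$. Multiply (14) by $e^{-\mathrm i\omega q^\theta}\varrho$, integrate in $\zeta$, and apply the Cauchy–Schwarz inequality. This gives
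$$\Big(\int\varrho(\zeta,\theta)\,d\zeta\Big)^2\le8\Gamma^2\alpha^{-2}\omega^{2s}\sum_i|T_\omega\phi_i(\theta)|^2.$$
Integrating in $\theta$ and using $2s\le d$, we obtain a constant $c_0>0$ such that
$$c_0\le\sum_i\omega^d\|T_\omega\phi_i\|_{L^2}^2\qquad\text{for all }\omega\ge1.\tag{15}$$

By Fact 2, the operators $\omega^{d/2}T_\omega$ are uniformly bounded. They tend to zero on smooth functions, by repeated integration by parts, because $\nabla_\zeta q^\theta\ne0$. By density, they tend to zero on every function in $L^2$.

Each term in (15) thus tends to zero and is dominated by a fixed multiple of $\|\phi_i\|_{L^2(\Omega)}^2$. These bounds are summable by (1). The sum therefore tends to zero, which contradicts (15). ∎

**Remark 4.** Since countable unions of meager sets are meager, part ii) also holds for any countable list of kernels. It remains true within the open set of plants whose linearization at the origin is stabilizable.

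## VI. Examples

Both examples are evaluated analytically.

### A. One unknown parameter

Exponential cost does not require a rich class or finite smoothness. Let $\lambda>1$ be known, let $\theta\in[1,2]$ be unknown, and consider
$$y_{t+1,[1]}=\lambda y_{t,[1]}+\theta u_t,\qquad y_{t+1,[2]}=\sin y_{t,[1]}.$$
A single transition with $u_t\ne0$ identifies the plant. From rest, with only $u_0$ nonzero, $y_{L,[2]}=\sin(\theta\lambda^{L-2}u_0)$.

At least $\lfloor\lambda^{L-2}/\pi\rfloor$ values of $\theta$ make the frequency an integer multiple of $\pi$. The corresponding outputs are orthogonal on $[-1,1]$ and have mean square $1/2$. By Bessel's inequality, one feature space that predicts all of them to within $1/2$ has dimension at least $\frac12\lfloor\lambda^{L-2}/\pi\rfloor$. For $\lambda=1.5$ and $L=50$, this exceeds $4\times10^7$.

### B. Dimensions of a typical design

The vehicle example of [7] uses $m=p=1$, $\eta=3$, and ten predicted outputs. In our notation $L=9$ and $d=15$. For these dimensions, Theorem 3 shows that every given kernel violates the RKHS hypothesis for a generic $C^7$ plant, while a Sobolev kernel satisfies it for every $C^8$ plant. The particular vehicle model in [7] is polynomial, so its outputs lie in that Sobolev space.

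## VII. Conclusion

For $C^s$ plants with sensitivity rate $\lambda$, the best kernel multi-step predictor with prescribed centers needs $\exp(\Phi(L,\epsilon)+O(\mathcal R))$ data columns. In the regimes of Corollary 1, the leading exponent is already forced by first-order plants and is unchanged by moderate kernel tuning. It is attained by an explicit kernel, without assuming that the multi-step map lies in the RKHS. That assumption fails generically once the regressor dimension reaches $2s$.

Open questions include the sharp exponent for analytic plants, whether the upper bound can be reached from a single trajectory, and how much data is necessary for closed-loop stability alone.
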